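# Fast Kernel Methods with Arbitrarily Sparse Sketches via a Diagonal Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching makes a kernel machine cheaper by restricting it to $s$ random combinations of the $n$ training points. A sparse sketch saves kernel evaluations when most of its columns are null. Such a matrix, however, is in general not a subspace embedding, which is the property that standard analyses require. In this paper, we prove a comparison theorem that holds for every Gram matrix and every sparsity level. Let $S$ have i.i.d. symmetric entries, and let $s$ exceed a constant multiple of the effective dimension. Then, in expectation and up to an exponentially small term, $S$ approximates the Gram matrix at least as well, in the Loewner order, as a ridge approximation in which $S^\top S$ is replaced by a random *diagonal* matrix. For a $p$-sparsified sketch, the $s$ rows are thus worth $(1-\varepsilon)nsp$ Nyström landmarks, almost one per nonzero entry. We deduce low-rank approximation guarantees with a column sparsity independent of the rank. For Lipschitz losses and polynomial eigenvalue decay, we also determine the smallest size and density that preserve slow and fast learning rates. These thresholds contain no logarithmic factor, no oblivious sketch improves on them, and all of them lie in the regime $p\ll1/s$.

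## 1 Introduction

Kernel machines handle many learning problems, from ridge regression to robust and quantile regression, through one convex program. This program involves a dense $n\times n$ Gram matrix $K$. Sketching reduces it to $s\ll n$ variables by means of a random matrix $S\in\mathbb R^{s\times n}$, and the two classical choices of $S$ have opposite merits. Uniform sub-sampling, or the Nyström method (Williams and Seeger, 2001; Bach, 2013; Rudi et al., 2015), reads few columns of $K$ but may need many variables. A Gaussian sketch needs only as many variables as the statistical dimension $d_n$ (Yang et al., 2017), but it reads all of $K$.

El Ahmad et al. (2023) proposed to combine these merits with $p$-sparsified sketches, whose entries are independent and nonzero with probability $p$. Only the columns of $K$ that match a non-null column of $S$ must be computed, and on average there are at most $m=nsp$ of them. Large savings therefore require $p<1/s$, and their experiments show good accuracy in this regime. Their guarantee, however, requires $s\gtrsim d_n/p^2$, and optimizing it leads to $p\approx0.7$, where almost no column is null. They leave the regime $p<1/s$ unexplained, and they pose fast rates for Lipschitz losses as an open problem.

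A sharper concentration inequality cannot close this gap. The existing analysis rests on $K$-satisfiability, which asks $S$ to be a near-isometry on the top $d_n$ eigenvectors of $K$. When $p\le1/s$ and these eigenvectors are coordinate vectors, $S$ sends a constant fraction of them to zero on average.

We therefore give up the embedding property. We show that an arbitrarily sparse sketch loses information in only two ways. The diagonal of $S^\top S$ reweights the training points and drops some of them. The off-diagonal part costs no more than a ridge of the order that a Gaussian sketch already induces, together with a small fraction of the nonzero entries.

**Contributions.** Our aim is a theory of sparsified sketches for all values of $s$ and $p$.

- Our main result is a *diagonal comparison theorem* (Theorem 1). It holds for every positive semidefinite matrix and every symmetric entry distribution with finite variance. It involves no incoherence condition and no logarithm, and the number of landmarks that it credits to the sketch is optimal up to a factor $1-\varepsilon$.
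- We show that $O(r+\log(1/\eta))$ rows and $O(\log(1/\eta))$ nonzero entries per column give a near-optimal rank-$r$ error, up to an additive term $\eta\operatorname{Tr}K$ (Corollary 1).
- When the eigenvalues decay as $j^{-\alpha}$, we bound the excess risk for generic Lipschitz losses by a multiple of
$$n^{-1/2}+s^{-\alpha/2}+(nsp)^{-1+1/(2\alpha)},$$
and we prove the corresponding fast rates (Corollary 2). The sketching terms are optimal among all oblivious sketches. For kernel ridge regression, the thresholds are $s\asymp d_n$ and $p\asymp1/d_n^2$.

**Notation.** We write $A\preceq B$ for the Loewner order, $A^\dagger$ for the pseudo-inverse, and $v\otimes v$ for the operator $h\mapsto\langle v,h\rangle v$. The eigenvalues of $K/n$ are $\mu_1\ge\dots\ge\mu_n$, and the effective dimension at level $\gamma>0$ is
$$\mathcal N(\gamma)=\sum_j\min(1,\mu_j/\gamma).$$
Their population counterparts are $\bar\mu_j$ and $\bar{\mathcal N}(\gamma)$. The letters $C,c$ denote positive universal constants, and $0/0=0$.

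## 2 Sketched Kernel Machines with Lipschitz-Continuous Losses

In this section, we reduce excess risk bounds to a property of the sketch that tolerates null columns, and we record what no oblivious sketch can achieve. The arguments here are elementary. The main work is done in Section 3.

### 2.1 Scalar Kernel Machines

Let $k$ be a kernel with separable RKHS $\mathcal H_k$, and let $(x_j,y_j)_{j\le n}$ be i.i.d. copies of $(X,Y)$. Set $\phi_j=k(\cdot,x_j)$ and $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$. The sketch $S$ is always *oblivious*, that is, independent of the data.

**Definition 1 (Sketched estimator).** Let $\mathcal H_S$ be the span of the $s$ functions $\sum_jS_{ij}\phi_j$. For $\lambda\ge0$, the sketched estimator $\tilde f_s$ minimizes
$$\frac1n\sum_{j=1}^n\ell(f(x_j),y_j)+\frac\lambda2\|f\|^2$$
over $\{f\in\mathcal H_S:\|f\|\le1\}$.

The first three assumptions are those of the framework of El Ahmad et al. (2023). The last two are used only for fast rates.

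**Assumption 1.** The risk has a minimizer $f^*$ over the unit ball of $\mathcal H_k$.

**Assumption 2.** For all $x$, we have $k(x,x)\le1$.

**Assumption 3.** For all $y$, the map $\ell(\cdot,y)$ is $L$-Lipschitz on the values taken by the functions of the unit ball.

**Assumption 4 (Bernstein condition).** If $\|f\|\le1$, then $\mathbb E(f-f^*)(X)^2\le B\,(\mathcal R(f)-\mathcal R(f^*))$.

**Assumption 5 (Quadratic upper growth).** Almost surely, $\mathbb E[\ell(z,Y)-\ell(f^*(X),Y)\mid X]\le\beta\,(z-f^*(X))^2$ for all $|z|\le1$.

Assumption 5 holds for the square loss when $f^*$ is the regression function. It holds for the pinball loss when $f^*$ is the conditional quantile and the conditional density is bounded. The next definition replaces $K$-satisfiability.

**Definition 2 (Accuracy).** Fix the inputs. A random sketch is *$(e_1,e_2)$-accurate* if one can build, from $S$, the inputs and independent randomness, an orthogonal projector $\Pi$ onto a subspace of $\mathcal H_S$ with the following property. For every fixed finite family $(f_l)$ with $\sum_l\|f_l\|^2\le1$, the residuals $\rho_j=\big(\sum_l(f_l-\Pi f_l)(x_j)^2\big)^{1/2}$ satisfy
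$$\mathbb E\,\frac1n\sum_j\rho_j\le e_1,\qquad\mathbb E\,\frac1n\sum_j\rho_j^2\le e_2^2.$$

The numbers $e_1,e_2$ may depend on the inputs. We write $\mathcal E=\mathbb E\,\mathcal R(\tilde f_s)-\mathcal R(f^*)$ for the expected excess risk.

**Proposition 1.** *Let $S$ be $(e_1,e_2)$-accurate. Under Assumptions 1–3,*
$$\mathcal E\le L\,\mathbb Ee_1+\frac\lambda2+\frac{2L}{\sqrt n}.$$
*Under Assumptions 1–4, for every $\gamma>0$,*
$$\mathcal E\le2L\,\mathbb Ee_1+\lambda+\frac{4L^2B\,\bar{\mathcal N}(\gamma)}n+\frac{4\gamma}B.$$
*If Assumption 5 also holds, $L\,\mathbb Ee_1$ may be replaced by $\beta\,\mathbb Ee_2^2$.*

*Proof sketch.* We compare $\tilde f_s$ with the feasible function $\Pi f^*$, and control the generalization error by symmetrization and contraction. ∎

### 2.2 Matrix-valued Kernel Machines

Consider outputs in $\mathbb R^d$ and a decomposable kernel $\mathcal K=kM$ with $M\succ0$. The sketched space consists of the functions whose $d$ coordinates lie in $\mathcal H_S$. The unit ball is now that of $\mathcal H_{\mathcal K}$, and Assumption 3 refers to the Euclidean norm.

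**Proposition 2.** *Let $S$ be $(e_1,e_2)$-accurate for the scalar kernel $k$. Under Assumptions 1–3,*
$$\mathcal E\le L\|M\|_{\rm op}^{1/2}\,\mathbb Ee_1+\frac\lambda2+2L\sqrt{\frac{2\operatorname{Tr}M}n}.$$

The cost of sketching thus depends on $M$ only through its operator norm.

### 2.3 Limits of Oblivious Sketches

The number of rows and the number of non-null columns each impose a lower bound.

**Proposition 3.** *Let $\nu_1\ge\nu_2\ge\dots\ge0$ satisfy $\sum_j\nu_j\le1$, and let $k$ be the linear kernel on the unit ball of $\ell_2$. Let $S$ be any oblivious sketch with $s$ rows and at most $m\ge1$ non-null columns in expectation. For $q\in\{1,2\}$ and $\ell(z,y)=|z-y|^q$, there is a distribution with $\bar\mu_j\le\nu_j$ for which every estimator with values in $\mathcal H_S$ has expected excess risk at least*
$$\frac14\max\bigg\{\sqrt{\nu_{2s}},\ \frac1m\Big(\sum_{j\le2m}\min(1,m\nu_j)\Big)^{1/2}\bigg\}\quad\text{if }q=1,$$
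$$\frac14\max\big\{\nu_{2s},\ \min(\nu_1,1/m)\big\}\quad\text{if }q=2.$$
*This distribution satisfies Assumptions 1–4 with universal constants, and also Assumption 5 when $q=2$.*

*Proof sketch.* A subspace of dimension $s$ misses half of an isotropic distribution in dimension $2s$. An atom of mass $1/(2m)$ is absent from the non-null columns with probability at least $1/2$. ∎

## 3 $p$-Sparsified Sketches at Any Density

We now state the comparison theorem, and then show that $p$-sparsified sketches attain both lower bounds at once.

**Definition 3 (El Ahmad et al., 2023).** A $p$-sparsified sketch has entries $S_{ij}=B_{ij}R_{ij}/\sqrt{sp}$, where all variables are independent, the $B_{ij}$ are Bernoulli with parameter $p$, and the $R_{ij}$ are Rademacher ($p$-SR) or standard Gaussian ($p$-SG). Its expected number of nonzero entries is $m=nsp$.

Sketching replaces $K$ by $K_S=KS^\top(SKS^\top)^\dagger SK$. For a weight matrix $\Omega\succeq0$ and a ridge $\gamma>0$, define
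$$K[\Omega,\gamma]=K\Omega^{1/2}\big(\Omega^{1/2}K\Omega^{1/2}+n\gamma I_n\big)^{-1}\Omega^{1/2}K.$$
Then $K_S$ is the limit of $K[S^\top S,\gamma]$ as $\gamma\to0$. When $\Omega$ is diagonal, $K[\Omega,\gamma]$ is a weighted and regularized Nyström approximation.

**Theorem 1 (Diagonal comparison).** *Let $K\succeq0$ be any $n\times n$ matrix, and let the entries of $S$ be i.i.d. copies of a symmetric variable $\xi$ of variance $1/s$. Fix $\gamma>0$ and $\varepsilon\in(0,1)$. Let $W$ be diagonal with i.i.d. entries distributed as $\xi_1^2+\dots+\xi_N^2$, where $N\sim\mathrm{Poisson}((1-\varepsilon)s)$ and the copies $\xi_i$ of $\xi$ are independent. Then*
$$\mathbb E\,K_S\ \succeq\ \mathbb E\,K[W,\gamma]-\delta K,\qquad\delta=2\exp\Big(20\,\mathcal N(\gamma)-\frac{\varepsilon^2s}{864}\Big).$$

*Proof sketch.* We view each row of $S$ as an exact linear measurement of a Gaussian vector, and each entry as a separate measurement with noise variance $\gamma$. A one-row inequality (Lemma 1) shows that a row reduces the conditional covariance almost as much as the sum of the reductions due to its entries, provided that the residual of the row is usually small. A fraction $\varepsilon/3$ of the rows suffices to secure this condition (Lemma 2). We then exchange the remaining rows for separate entries along a Poisson interpolation. The derivative along this path involves one measurement at a time, so the one-row inequality determines its sign. ∎

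The matrix $W$ is a Poissonized and slightly thinned copy of the diagonal of $S^\top S$. For a $p$-SR sketch, $spW_{jj}$ is Poisson with mean $(1-\varepsilon)sp$. Hence $K[W,\gamma]$ is a regularized Nyström approximation with $\mathrm{Poisson}((1-\varepsilon)m)$ landmarks, drawn uniformly with replacement. The error $\delta$ is exponentially small as soon as $s\ge C\mathcal N(\gamma)/\varepsilon^2$, whatever the value of $p$.

Neither of the two losses can be removed. First, $K_S$ is always dominated by the Nyström approximation built on the non-null columns of $S$, and each column is non-null with probability $1-(1-p)^s\approx1-e^{-sp}$. So $1-\varepsilon$ cannot be replaced by a constant larger than one. Second, Gaussian sketches already induce a ridge $\gamma$ with $\mathcal N(\gamma)\asymp s$ (Dereziński et al., 2020).

**Remark 1.** The proof uses only that the vectors $\sum_jS_{ij}\phi_j$ are i.i.d., have the right covariance, and are sums of independent symmetric terms. Theorem 1 therefore also covers the accumulation sketches of Chen and Yang (2021) with uniform sampling. With $b$ signed draws per row, $W$ is the same as for a $p$-SR sketch with $p=b/n$.

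**Corollary 1 (Low-rank approximation).** *Let $S$ be a $p$-SR sketch, $r\ge1$ an integer, $\varepsilon\in(0,1/2]$, and $N\sim\mathrm{Poisson}((1-\varepsilon)sp)$. For every $K\succeq0$,*
$$\mathbb E\operatorname{Tr}(K-K_S)\le(1+7\varepsilon)\sum_{j>r}n\mu_j+\Big(\mathbb P\{N<1/\varepsilon\}+2e^{40r/\varepsilon-\varepsilon^2s/864}\Big)\operatorname{Tr}K.$$

The last term is at most $\eta\operatorname{Tr}K$ when
$$s\ge C\big(r\varepsilon^{-3}+\varepsilon^{-2}\log(1/\eta)\big)\qquad\text{and}\qquad sp\ge C\big(\varepsilon^{-1}+\log(1/\eta)\big).$$
The column sparsity $sp$ depends on neither $r$ nor $n$. Its dependence on $\eta$ is necessary for $p\le1/2$, because the error is at least $(1-p)^s\operatorname{Tr}K$ when $K$ is diagonal. For $K=Z^\top Z$, the left-hand side is the expected squared Frobenius error of the randomized range finder applied to $Z$ (Halko et al., 2011).

We now return to learning.

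**Theorem 2.** *Let $S$ be a $p$-sparsified sketch with $m=nsp\ge1$, and suppose that Assumption 2 holds. For all inputs and every $\gamma>0$ such that $s\ge C\mathcal N(\gamma)$, the sketch is $(e_1,e_2)$-accurate with*
$$e_1=C\bigg(\sqrt\gamma+\frac{\sqrt{\mathcal N(1/m)}}m+e^{-cs}\bigg),\qquad e_2^2=C\Big(\gamma+\frac1m+e^{-cs}\Big).$$

*Proof sketch.* As rows are added, the squared distance from a unit vector to their span decreases by at most one in total. The one-row inequality turns this into a bound of order $1/m$ on a weighted mean of the squared residuals. Theorem 1 controls the weights. ∎

At the critical radius $\delta_n$ of Yang et al. (2017), one has $\mathcal N(\delta_n^2)=n\delta_n^2$. Our condition then reads $s\ge Cn\delta_n^2$, to be compared with $s\ge\max(C_0d_n/p^2,\,n\delta_n^2)$ in El Ahmad et al. (2023). The size no longer depends on the density.

**Corollary 2 (Optimal size and density).** *Suppose that $\bar\mu_j\le j^{-\alpha}$ with $\alpha>1$. Let $S$ be $p$-sparsified with $m=nsp\ge1$, and let $\lambda=0$. Up to factors depending only on $\alpha,L,B,\beta$,*
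$$
\mathcal E\lesssim
\begin{cases}
n^{-1/2}+s^{-\alpha/2}+m^{-1+1/(2\alpha)}&\text{under Assumptions 1–3},\\
n^{-\alpha/(\alpha+1)}+s^{-\alpha/2}+m^{-1+1/(2\alpha)}&\text{under Assumptions 1–4},\\
n^{-\alpha/(\alpha+1)}+s^{-\alpha}+m^{-1}&\text{under Assumptions 1–5}.
\end{cases}
$$
*In each line, no oblivious sketch with $s$ rows and at most $m$ non-null columns in expectation improves the order of the last two terms, uniformly over the problems that satisfy these assumptions.*

Any $\lambda$ of the order of the first term gives the same bounds. Table 1 lists the resulting thresholds.

**Table 1.** Orders of $s$ and $m$ that are necessary and sufficient for each rate.

| Setting | Rate | Rows $s$ | Nonzero entries $m=nsp$ |
|---|---|---|---|
| Lipschitz loss | $n^{-1/2}$ | $n^{1/\alpha}$ | $n^{\alpha/(2\alpha-1)}$ |
| With the Bernstein condition | $n^{-\alpha/(\alpha+1)}$ | $n^{2/(\alpha+1)}$ | $n^{2\alpha^2/(2\alpha^2+\alpha-1)}$ |
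| With quadratic upper growth as well | $n^{-\alpha/(\alpha+1)}$ | $n^{1/(\alpha+1)}$ | $n^{\alpha/(\alpha+1)}$ |

For this decay, the statistical dimension is of order $n^{1/(\alpha+1)}$. The second line therefore answers the question on fast rates in Remark 1 of El Ahmad et al. (2023). Under the Bernstein condition alone, fast rates are attainable, and in the worst case they require a sketch size of the order of the *square* of the statistical dimension.

**Computational consequences.** In every line of Table 1, $sp=m/n$ tends to zero polynomially. The regime $p<1/s$ is thus the one in which these sketches should be used. Forming $KS^\top$ takes $O(nm)$ kernel evaluations and arithmetic operations in expectation, and $O(ns)$ memory. For least squares with a first-order Sobolev kernel ($\alpha=2$), one can take $s\asymp n^{1/3}$ and $p\asymp n^{-2/3}$. This step then costs $O(n^{5/3})$, whereas a dense sketch uses $n^2$ kernel evaluations and $O(n^{7/3})$ operations.

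**Related works.** Sparse embeddings of an $r$-dimensional subspace are known with one nonzero entry per column and $O(r^2)$ rows (Clarkson and Woodruff, 2017; Nelson and Nguyen, 2013), or with polylogarithmic sparsity and a linear or nearly linear number of rows (Cohen, 2016; Chenakkod et al., 2024). For one-sided embeddings, $O(r)$ rows and $O(\log r)$ entries per column suffice (Tropp, 2025), and Camaño et al. (2025) derive relative-error low-rank approximation from this property. Corollary 1 removes the dependence of the sparsity on $r$, at the price of an additive term that i.i.d. sketches cannot avoid.

Sparser embeddings exist for incoherent subspaces (Bourgain et al., 2015; Chen and Yang, 2021; Tropp, 2025). Such bounds can give the last line of Table 1 up to logarithms. They cannot give the first two lines, where $m$ is polynomially smaller than $1/\gamma$ and $S$ may vanish on eigenvectors with eigenvalue above $\gamma$. For non-smooth losses, Della Vecchia et al. (2024) obtain savings through leverage scores, while their general bound for uniform sampling needs about $n\log n$ landmarks. Leverage score sampling depends on the data, so Proposition 3 does not apply to it.

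The ridge induced by sketching has been identified for sub-Gaussian sketches (Dereziński et al., 2020), for leverage-score sparsified sketches (Dereziński and Rebrova, 2024), and asymptotically (LeJeune et al., 2024). These works obtain sharp constants and compare $S^\top S$ with the identity. The random diagonal in Theorem 1 is what allows every density.

Our proofs borrow several ideas. Poisson interpolation comes from diluted spin glasses and coding theory (Franz and Leone, 2003; Panchenko and Talagrand, 2004; Montanari, 2005). Lemma 2 combines backwards analysis (Seidel, 1993) with a leverage count in the spirit of Cohen et al. (2015). Following the expected residual one step at a time is familiar from randomly pivoted Cholesky (Chen et al., 2025). Lemma 3 is a Poisson version of the leave-one-out argument of Mourtada and Rosasco (2022).

## 4 Conclusion

We showed that a sparse sketch retains almost all the approximation power of its nonzero entries taken as separate landmarks, up to a ridge of the same order as for a Gaussian sketch. This explains why sketches with mostly null columns work, and it yields their optimal size and density for slow and fast rates. Our guarantees hold in expectation, and the universal constants are large and not optimized. Finding the sharp ridge constant at every density is a natural next step.

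## References

- F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- J. Bourgain, S. Dirksen, J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *GAFA*, 2015.
- C. Camaño, E. Epperly, R. Meyer, J. Tropp. Faster linear algebra algorithms with structured random matrices. Preprint, 2025.
- Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *CPAM*, 2025.
- Y. Chen, Y. Yang. Accumulations of projections: a unified framework for random sketches in kernel ridge regression. *AISTATS*, 2021.
- S. Chenakkod, M. Dereziński, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. *STOC*, 2024.
- K. Clarkson, D. Woodruff. Low-rank approximation and regression in input sparsity time. *JACM*, 2017.
- M. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.
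- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- A. Della Vecchia, E. De Vito, J. Mourtada, L. Rosasco. The Nyström method for convex loss functions. *JMLR*, 2024. arXiv:2006.10016.
- M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.
- M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIMODS*, 2024.
- T. El Ahmad, P. Laforgue, F. d'Alché-Buc. Fast kernel methods for generic Lipschitz losses via $p$-sparsified sketches. *TMLR*, 2023. arXiv:2206.03827.
- S. Franz, M. Leone. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.*, 2003.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
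- D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIMODS*, 2024.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- A. Montanari. Tight bounds for LDPC and LDGM codes under MAP decoding. *IEEE Trans. Inf. Theory*, 2005.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
- J. Nelson, H. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
- D. Panchenko, M. Talagrand. Bounds for diluted mean-fields spin glass models. *PTRF*, 2004.
- A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
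- R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.
- J. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. Preprint, 2025.
- C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.
- Y. Yang, M. Pilanci, M. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.*, 2017.

## A Technical Proofs

**Notation.** Write $K=\Phi^*\Phi$, where $\Phi$ maps the $j$-th basis vector of $\mathbb R^n$ to $\phi_j$. Set
$$a_j=\frac{\phi_j}{\sqrt n},\qquad A=\sum_ja_j\otimes a_j,\qquad g_i=\sum_jS_{ij}a_j.$$
The nonzero eigenvalues of $A$ are those of $K/n$. The $g_i$ are i.i.d. with $\mathbb E\,g_i\otimes g_i=A/s$, and we extend them to an infinite i.i.d. sequence. Let $Q_i$ be the orthogonal projector onto $\{g_1,\dots,g_i\}^\perp$, and let
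$$R_W=\Big(I+\gamma^{-1}\sum_jW_{jj}\,a_j\otimes a_j\Big)^{-1}.$$
The formula for an orthogonal projector and the Woodbury identity give
$$K-K_S=\Phi^*Q_s\Phi,\qquad K-K[W,\gamma]=\Phi^*R_W\Phi.\tag{1}$$
The $\sigma_j$ are independent Rademacher variables.

### A.1 Proof of Propositions 1 and 2

Let $\mathcal R_n$ be the empirical risk, and set
$$\Delta=\mathbb E\big[\mathcal R_n(\Pi f^*)-\mathcal R_n(f^*)\big],\qquad U(f)=(\mathcal R-\mathcal R_n)(f)-(\mathcal R-\mathcal R_n)(f^*).$$
Assumption 3 gives $\Delta\le L\,\mathbb Ee_1$. Given the inputs, $\Pi$ is independent of the outputs, so Assumption 5 gives $\Delta\le\beta\,\mathbb Ee_2^2$. Since $\Pi f^*$ is feasible in Definition 1,
$$\mathcal E\le\Delta+\lambda/2+\mathbb E\,U(\tilde f_s).\tag{2}$$

We use the contraction inequality of Meir and Zhang (2003). For $L$-Lipschitz maps $\psi_j$ and any functional $\Psi$,
$$\mathbb E_\sigma\sup_f\Big[\sum_j\sigma_j\psi_j(f(x_j))-\Psi(f)\Big]\le\mathbb E_\sigma\sup_f\Big[L\sum_j\sigma_jf(x_j)-\Psi(f)\Big].$$
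Let $\zeta=n^{-1}\sum_j\sigma_j\phi_j$. For deterministic $\Psi$, symmetrization followed by contraction yields
$$\mathbb E\sup_{\|f\|\le1}[U(f)-\Psi(f)]\le\mathbb E\sup_{\|f\|\le1}\big[2L\langle\zeta,f-f^*\rangle-\Psi(f)\big].\tag{3}$$
For $\Psi=0$, the right-hand side is $2L\,\mathbb E\|\zeta\|\le2L/\sqrt n$. This proves the first bound.

For the second bound, let $\bar A=\mathbb EA$, $h=f-f^*$ and $\Psi(f)=\langle h,\bar Ah\rangle/(2B)$. Since $\|h\|\le2$, the right-hand side of (3) is at most
$$\mathbb E\sup_h\Big[2L\langle\zeta,h\rangle-\frac{\langle h,(\bar A+\gamma)h\rangle}{2B}\Big]+\frac{2\gamma}B=\frac{2L^2B}n\operatorname{Tr}\big(\bar A(\bar A+\gamma)^{-1}\big)+\frac{2\gamma}B.$$
The trace is at most $\bar{\mathcal N}(\gamma)$, and Assumption 4 gives $\mathbb E\,\Psi(\tilde f_s)\le\mathcal E/2$. Substituting in (2) and rearranging proves Proposition 1.

In the matrix-valued case, write $f^*=M^{1/2}u$ with $\sum_l\|u_l\|^2=\|f^*\|^2\le1$, and apply $\Pi$ to each coordinate. The function $\Pi f^*=M^{1/2}\Pi u$ is feasible, so (2) holds with $\Delta\le L\|M\|_{\rm op}^{1/2}\,\mathbb Ee_1$. For $L$-Lipschitz maps $\psi_j$ on $\mathbb R^d$, the inequality of Maurer (2016) states that
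$$\mathbb E\sup_f\sum_j\sigma_j\psi_j(f(x_j))\le\sqrt2L\,\mathbb E\sup_f\sum_{j,l}\sigma_{jl}f_l(x_j).$$
Over the unit ball, the last expectation is at most $\sqrt{n\operatorname{Tr}M}$. Symmetrization then gives Proposition 2. ∎

### A.2 Proof of Proposition 3

We take $Y=f^*(X)$ with $\|f^*\|\le1$, so the excess risk of $g$ is $\mathbb E|g(X)-f^*(X)|^q$. The assumptions hold with $L=1$, $B=2$ when $q=1$, and with $L=4$, $B=\beta=1$ when $q=2$. Let $(u_j)$ be the canonical basis of $\ell_2$. We give one distribution for each term of the maximum.

*Rows.* Let $X=\sqrt{\nu_{2s}}\sum_{j\le2s}\sigma_ju_j$. It lies in the unit ball because $2s\nu_{2s}\le1$, and its $2s$ eigenvalues equal $\nu_{2s}$. Since $\dim\mathcal H_S\le s$, we have $\sum_{j\le2s}\operatorname{dist}(u_j,\mathcal H_S)^2\ge s$. Hence some $f^*=u_j$ satisfies
$$\mathbb E\operatorname{dist}(f^*,\mathcal H_S)\ge\mathbb E\operatorname{dist}(f^*,\mathcal H_S)^2\ge1/2.$$
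For $q=2$, the expected excess risk is at least $\nu_{2s}/2$. For $q=1$, Khintchine's inequality $\mathbb E|\sum_j\sigma_jh_j|\ge\|h\|_2/\sqrt2$ gives the lower bound $\sqrt{\nu_{2s}/8}$.

*Columns.* For $j\le2m$, let $b_j=\min(1,m\nu_j)^{1/2}$, and let $X=b_ju_j$ with probability $1/(2m)$. Put the remaining mass at $0$. The eigenvalues are $b_j^2/(2m)\le\nu_j$. Because $S$ is oblivious, a union bound shows that the $j$-th atom appears in no non-null column with probability at least $1/2$. On this event, every function of $\mathcal H_S$ vanishes at that atom. The expected excess risk is therefore at least
$$\frac1{4m}\sum_{j\le2m}|b_j\langle f^*,u_j\rangle|^q.$$
Take $f^*=b/\|b\|_2$ for $q=1$, and $f^*=u_1$ for $q=2$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 The one-row inequality

**Lemma 1.** *Let $v_1,\dots,v_n$ be independent symmetric random vectors in a Euclidean space. Set $v=\sum_jv_j$, $T=\sum_j\|v_j\|^2$ and $\pi=\mathbb P\{3T>\gamma\}$. Then*
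$$\mathbb E\,\frac{v\otimes v}{\|v\|^2}\succeq(1-\pi)\sum_j\mathbb E\,\frac{v_j\otimes v_j}{\|v_j\|^2+\gamma},\tag{4}$$
$$\mathbb P\{\|v\|^2>\gamma/6\}\ge\pi/12.\tag{5}$$

*Proof.* By symmetry, we may write $v=\sum_j\sigma_jv_j$. We first condition on the $v_j$. Fix a vector $f$, and define
$$T_j=T-\|v_j\|^2,\qquad\theta_j=\mathbf 1\{3T_j\le\gamma\}\,\frac{\langle f,v_j\rangle}{\|v_j\|^2+\gamma},\qquad\theta=\sum_j\sigma_j\theta_j,\qquad D=\sum_j\theta_j\langle f,v_j\rangle.$$
We always have
$$\frac{\langle f,v\rangle^2}{\|v\|^2}\ge2\theta\langle f,v\rangle-\theta^2\|v\|^2,$$
and $\mathbb E_\sigma[\theta\langle f,v\rangle]=D$. Expanding the fourth moments of the signs gives
$$\mathbb E_\sigma\big[\theta^2\|v\|^2\big]=T\sum_j\theta_j^2+2\sum_{j\ne l}\theta_j\theta_l\langle v_j,v_l\rangle,$$
where the last sum runs over ordered pairs. Since $2\theta_j\theta_l\langle v_j,v_l\rangle\le\theta_j^2\|v_l\|^2+\theta_l^2\|v_j\|^2$, we obtain
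$$\mathbb E_\sigma\big[\theta^2\|v\|^2\big]\le\sum_j\theta_j^2\big(\|v_j\|^2+3T_j\big)\le\sum_j\theta_j^2\big(\|v_j\|^2+\gamma\big)=D.$$
It follows that
$$\mathbb E_\sigma\frac{\langle f,v\rangle^2}{\|v\|^2}\ge D=\sum_j\mathbf 1\{3T_j\le\gamma\}\,\frac{\langle f,v_j\rangle^2}{\|v_j\|^2+\gamma}.$$
The variable $T_j$ is independent of $v_j$, and $\mathbb P\{3T_j\le\gamma\}\ge1-\pi$. Taking expectations proves (4).

Next, $\mathbb E_\sigma\|v\|^2=T$ and $\mathbb E_\sigma\|v\|^4=T^2+2\sum_{j\ne l}\langle v_j,v_l\rangle^2\le3T^2$. The Paley–Zygmund inequality gives $\mathbb P_\sigma\{\|v\|^2\ge T/2\}\ge1/12$. Integrating over the event $\{3T>\gamma\}$ proves (5). ∎

#### A.3.2 The first rows

For an operator $\Sigma\succeq0$ and fresh independent copies $\xi_1,\dots,\xi_n$ of $\xi$, define
$$\pi(\Sigma)=\mathbb P_\xi\Big\{3\sum_j\xi_j^2\langle a_j,\Sigma a_j\rangle>\gamma\Big\}.$$
This is the quantity $\pi$ of Lemma 1 for $v_j=\xi_j\Sigma^{1/2}a_j$. It is nondecreasing in $\Sigma$.

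**Lemma 2.** *For $1\le t\le s$ and $\eta\in(0,1)$,*
$$\mathbb P\{\pi(Q_t)>\eta\}\le\exp\big(20\,\mathcal N(\gamma)-\eta t/96\big).$$

*Proof.* Let $\mathcal B=\{\pi(Q_t)>\eta\}$ and $\tau=\gamma/6$. Set
$$J_i=\mathbf 1\{\|Q_{i-1}g_i\|^2>\tau\},\qquad J=\sum_{t/2<i\le t}J_i.$$
We show that $J$ tends to be large on $\mathcal B$, and that it has a small exponential moment.

*Revealing the rows forwards.* Let $p_i=\mathbb P\{J_i=1\mid g_1,\dots,g_{i-1}\}$. By (5) and monotonicity, $p_i\ge\pi(Q_{i-1})/12\ge\pi(Q_t)/12$ for $i\le t$. The product
$$\prod_{t/2<i\le t}\frac{2^{-J_i}}{1-p_i/2}$$
has expectation one and at least $t/2$ factors. On $\mathcal B$, each denominator is at most $e^{-\eta/24}$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal B}\,2^{-J}\big]\le e^{-\eta t/48}.\tag{6}$$

*Revealing the rows backwards.* Let $G_i$ be the Gram matrix of $g_1,\dots,g_i$. Set $\psi(x)=x/(x+\tau)$ and $Z=\operatorname{Tr}\psi(G_t)$. Call $l\le i$ *isolated* at time $i$ if the squared distance from $g_l$ to the span of the other $i-1$ vectors exceeds $\tau$. For such an index,
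$$\frac1{[(G_i+\tau I)^{-1}]_{ll}}=\min_{w:\,w_l=1}w^\top(G_i+\tau I)w>2\tau,$$
so that $\psi(G_i)_{ll}=1-\tau[(G_i+\tau I)^{-1}]_{ll}>1/2$. The number of isolated indices is thus at most $2\operatorname{Tr}\psi(G_i)$. By eigenvalue interlacing, this is at most $2Z$.

Let $\mathcal G_i$ be generated by the unordered multiset $\{g_1,\dots,g_i\}$ and by $g_{i+1},\dots,g_t$. These $\sigma$-fields decrease with $i$, and $Z,J_{i+1},\dots,J_t$ are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the vector $g_i$ is a uniform element of the multiset. Since $J_i=1$ means that $i$ is isolated at time $i$, we get $\mathbb E[2^{J_i}\mid\mathcal G_i]\le1+2Z/i$. We condition successively, in increasing order of $i$, and use $\sum_{t/2<i\le t}1/i\le1$. This gives
$$\mathbb E\,2^J\le\mathbb E\,e^{2Z}.$$

*Bounding $Z$.* Let $r$ be the number of eigenvalues of $A$ above $\gamma$. Let $g_i'$ be the component of $g_i$ orthogonal to the corresponding eigenvectors, and let $G'$ be the Gram matrix of $g_1',\dots,g_t'$. The matrix $G_t-G'$ has rank at most $r$. Weyl's inequalities and the concavity of $\psi$ give
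$$Z\le r+\operatorname{Tr}\psi(G')\le r+\sum_{i\le t}\psi(\|g_i'\|^2).$$
The summands are independent and lie in $[0,1]$. Each has mean at most $6\sum_{j>r}\mu_j/(s\gamma)$. Using $e^{2x}\le1+(e^2-1)x$ on $[0,1]$ and $t\le s$, we obtain
$$\mathbb E\,2^J\le\exp\Big(2r+6(e^2-1)\sum_{j>r}\mu_j/\gamma\Big)\le e^{40\,\mathcal N(\gamma)}.\tag{7}$$

By Cauchy–Schwarz, $\mathbb P(\mathcal B)^2\le\mathbb E[\mathbf 1_{\mathcal B}2^{-J}]\;\mathbb E\,2^J$. The claim follows from (6) and (7). ∎

#### A.3.3 The interpolation

We work in the finite-dimensional span of the $a_j$. By (1), it suffices to prove that
$$\mathbb E\,Q_s\preceq\mathbb E\,R_W+\delta I.\tag{8}$$

*Conditional covariances.* Consider a finite family of *exact* vectors and a finite family of *noisy* vectors. Let $h$ be a standard Gaussian vector. We observe $\langle h,g\rangle$ for each exact vector $g$. For each noisy vector $z$, we observe $\langle h,z\rangle$ plus independent centered Gaussian noise of variance $\gamma$.

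The conditional covariance $\Sigma$ of $h$ depends only on the two families, and not on their order. Adding one exact vector $g$, or one noisy vector $z$, decreases it by
$$\frac{\Sigma g\otimes\Sigma g}{\langle g,\Sigma g\rangle}\qquad\text{or}\qquad\frac{\Sigma z\otimes\Sigma z}{\langle z,\Sigma z\rangle+\gamma},\tag{9}$$
respectively. With exact vectors only, $\Sigma$ is the projector onto their orthogonal complement. With noisy vectors only, $\Sigma=(I+\gamma^{-1}\sum z\otimes z)^{-1}$.

*The path.* Set $t=\lceil\varepsilon s/3\rceil$ and $s_1=(1-2\varepsilon/3)s$. Condition on $g_1,\dots,g_t$, and suppose that $\pi(Q_t)\le\varepsilon/3$. For $u\in[0,1]$, let $\Sigma_u$ be the covariance associated with the following families, all draws being independent:

- the exact vectors $g_1,\dots,g_{t+N_0}$, where $N_0\sim\mathrm{Poisson}(us_1)$;
- for each $j$, a number $N_j\sim\mathrm{Poisson}((1-u)(1-\varepsilon)s)$ of noisy vectors, each distributed as $\xi a_j$.

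For a bounded function $F$ and $N\sim\mathrm{Poisson}(x)$, one has $\frac d{dx}\mathbb EF(N)=\mathbb E[F(N+1)-F(N)]$. Since $0\preceq\Sigma_u\preceq I$, this identity and (9) give
$$\frac d{du}\mathbb E\,\Sigma_u=-\mathbb E\bigg[\Sigma_u^{1/2}\bigg(s_1\,\frac{v\otimes v}{\|v\|^2}-(1-\varepsilon)s\sum_j\frac{v_j\otimes v_j}{\|v_j\|^2+\gamma}\bigg)\Sigma_u^{1/2}\bigg].$$
Here $v_j=\xi_j\Sigma_u^{1/2}a_j$ and $v=\sum_jv_j$, with fresh copies $\xi_j$ of $\xi$.

We have $\Sigma_u\preceq Q_t$, so $\pi(\Sigma_u)\le\varepsilon/3$. Moreover, $(1-\varepsilon/3)s_1\ge(1-\varepsilon)s$. Applying (4) conditionally on $\Sigma_u$ shows that the derivative is negative semidefinite. With $N_0\sim\mathrm{Poisson}(s_1)$, we conclude that
$$\mathbb E\,Q_{t+N_0}=\mathbb E\,\Sigma_1\preceq\mathbb E\,\Sigma_0\preceq\mathbb E\,R_W.$$
The last inequality holds because removing $g_1,\dots,g_t$ can only increase the covariance.

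*Removing the conditioning.* By Lemma 2, the condition $\pi(Q_t)\le\varepsilon/3$ fails with probability at most $\delta/2$. On that event we use $Q_s\preceq I$. Otherwise, we use
$$Q_s\preceq Q_{t+N_0}+\mathbf 1\{t+N_0>s\}\,I.$$
If $t+N_0>s$, then $N_0\ge s-t+1>s_1+\varepsilon s/3$. The Poisson tail bound $\mathbb P\{N_0\ge s_1+x\}\le e^{-x^2/(2(s_1+x))}$ shows that this has probability at most $e^{-\varepsilon^2s/18}\le\delta/2$. This proves (8). ∎

### A.4 Proof of Corollary 1

Let $\omega=1-\varepsilon$ for a $p$-SR sketch, and $\omega=(1-\varepsilon)\,\mathbb P\{|R_{11}|\ge1\}\ge0.3(1-\varepsilon)$ for a $p$-SG sketch.

**Lemma 3.** *For a $p$-sparsified sketch and $N\sim\mathrm{Poisson}(\omega sp)$,*
$$\mathbb E\operatorname{Tr}(AR_W)\le\frac{1+\varepsilon}\omega\,\gamma\,\mathcal N(\gamma)+\mathbb P\{N<1/\varepsilon\}\operatorname{Tr}A.\tag{10}$$
*Under Assumption 2, we also have*
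$$\mathbb E\operatorname{Tr}(AR_W)\le\frac1\omega\Big(\gamma+\frac1m\Big)\mathcal N(\gamma).\tag{11}$$

*Proof.* Counting the summands of $W_{jj}$ that are at least $1/(sp)$ gives $W_{jj}\ge N_j/(sp)$, where the $N_j$ are independent copies of $N$. Since $R_W$ decreases with $W$, we may assume that $W_{jj}=N_j/(sp)$.

Let $z_j\le\|a_j\|^2$ be the value of $\langle a_j,R_Wa_j\rangle$ when $W_{jj}$ is set to zero. It is independent of $N_j$. By the Sherman–Morrison formula,
$$\langle a_j,R_Wa_j\rangle=F_j(N_j),\qquad F_j(i)=\frac{z_j}{1+iz_j/(sp\gamma)}.$$
Let $\hat A=\sum_jW_{jj}\,a_j\otimes a_j$, so that $\mathbb E\hat A=\omega A\preceq A$. We use the Poisson identity $\mathbb E[NF(N)]=\omega sp\,\mathbb EF(N+1)$, and then the concavity of the trace function. This gives
$$\omega\sum_j\mathbb EF_j(N_j+1)=\mathbb E\sum_jW_{jj}F_j(N_j)=\gamma\,\mathbb E\operatorname{Tr}\big(\hat A(\hat A+\gamma)^{-1}\big)\le\gamma\,\mathcal N(\gamma).$$
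Finally, for every integer $i\ge0$, with $1/0=\infty$,
$$F_j(i)\le\Big(1+\min\Big\{\frac1i,\frac{z_j}{sp\gamma}\Big\}\Big)F_j(i+1).$$
To get (10), use the first term of the minimum when $N_j\ge1/\varepsilon$, and $F_j\le\|a_j\|^2$ otherwise. To get (11), use the second term and $z_j\le1/n$. ∎

We now prove the corollary. Let $T_r=\sum_{j>r}\mu_j$, and take any $\gamma>\varepsilon T_r/r$. Then $\mathcal N(\gamma)\le r+T_r/\gamma\le2r/\varepsilon$. By (1), (8) and (10),
$$\frac1n\mathbb E\operatorname{Tr}(K-K_S)\le\frac{1+\varepsilon}{1-\varepsilon}(r\gamma+T_r)+\Big(\mathbb P\{N<1/\varepsilon\}+2e^{40r/\varepsilon-\varepsilon^2s/864}\Big)\operatorname{Tr}A.$$
Let $\gamma$ decrease to $\varepsilon T_r/r$, and note that $(1+\varepsilon)^2/(1-\varepsilon)\le1+7\varepsilon$ for $\varepsilon\le1/2$. ∎

### A.5 Proof of Theorem 2

We always have $\rho_j\le1$, so we may assume that $s\ge2$. Here the $Q_i$ act on all of $\mathcal H_k$. Set $t=\lceil s/2\rceil$, draw $i^*$ uniformly from $\{t,\dots,s-1\}$, and let $\Pi=I-Q_{i^*}$. Define
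$$w_j=\|Q_t\phi_j\|^2\le1,\qquad\mathcal A=\{\pi(Q_t)\le1/2\}.$$
If $C$ is large enough, Lemma 2 gives $\mathbb P(\mathcal A^c)\le e^{-cs}$.

*A weighted bound.* Fix $f\in\mathcal H_k$ and $i\ge t$. On $\mathcal A$, we apply (4) with $v_j=S_{i+1,j}\,Q_ia_j$. Since $\xi^2\ge1/(sp)$ with probability at least $0.3p$, and $Q_i\preceq Q_t$, we obtain
$$
\begin{aligned}
\mathbb E\big[\|Q_if\|^2-\|Q_{i+1}f\|^2\,\big|\,g_1,\dots,g_i\big]
&\ge\frac12\sum_j\mathbb E_\xi\frac{\xi^2\langle f,Q_ia_j\rangle^2}{\xi^2\|Q_ia_j\|^2+\gamma}\\
&\ge0.15\,p\sum_j\frac{(Q_if)(x_j)^2}{w_j+m\gamma}.
\end{aligned}
$$
Multiply by $\mathbf 1_{\mathcal A}$, take expectations, and sum over $t\le i<s$ and over the family $(f_l)$. The left-hand side telescopes to at most one. Since $s-t\ge s/3$,
$$\mathbb E\bigg[\mathbf 1_{\mathcal A}\,\frac1n\sum_j\frac{\rho_j^2}{w_j+m\gamma}\bigg]\le\frac{20}m.\tag{12}$$

*The bound on $e_2$.* As $w_j\le1$, inequality (12) gives
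$$\mathbb E\,\frac1n\sum_j\rho_j^2\le20\Big(\gamma+\frac1m\Big)+e^{-cs}.$$

*The bound on $e_1$.* The mean of the $w_j$ is $\operatorname{Tr}(AQ_t)$. By Cauchy–Schwarz and (12),
$$\mathbb E\,\frac1n\sum_j\rho_j\le\Big(20\gamma+\frac{20}m\,\mathbb E\operatorname{Tr}(AQ_t)\Big)^{1/2}+e^{-cs}.\tag{13}$$
If $\gamma\ge1/m$, the claim follows from $\operatorname{Tr}A\le1$.

Otherwise, $\mathcal N(1/m)\le\mathcal N(\gamma)\le s/C$. After rescaling, the first $t$ rows of $S$ form a $p$-sparsified sketch with $ntp\ge m/2$ expected nonzero entries. Apply (8) and (11) to this sketch, with ridge $1/m$ and $\varepsilon=1/2$, so that $\omega\ge0.15$. For $C$ large enough, this gives
$$\mathbb E\operatorname{Tr}(AQ_t)\le\frac{20\,\mathcal N(1/m)}m+2e^{-cs}.$$
Substituting in (13), using $m\ge1$ and adjusting the constants completes the proof. ∎

### A.6 Proof of Corollary 2

Projecting away from the top $r$ eigenvectors of $\bar A=\mathbb EA$ shows that, for $r\ge1$,
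$$\mathbb E\sum_{j>r}\mu_j\le\sum_{j>r}\bar\mu_j\lesssim r^{1-\alpha}.\tag{14}$$
Let $C$ be the constant of Theorem 2. If $s<2C$, the claimed bounds follow from the trivial choice $e_1=e_2=1$. Otherwise, set
$$r=\Big\lfloor\frac s{2C}\Big\rfloor,\qquad\gamma=s^{-\alpha}+\frac1r\sum_{j>r}\mu_j.$$
For all inputs, $\mathcal N(\gamma)\le2r\le s/C$, so Theorem 2 applies. By (14), $\mathbb E\gamma\lesssim s^{-\alpha}$.

Next, take $r'=\lceil m^{1/\alpha}\rceil$. Since $\mathcal N(1/m)\le r'+m\sum_{j>r'}\mu_j$, inequality (14) gives $\mathbb E\,\mathcal N(1/m)\lesssim m^{1/\alpha}$. By Jensen's inequality and $e^{-cs}\lesssim s^{-\alpha}$,
$$\mathbb Ee_1\lesssim s^{-\alpha/2}+m^{-1+1/(2\alpha)},\qquad\mathbb Ee_2^2\lesssim s^{-\alpha}+m^{-1}.$$
The three upper bounds now follow from Proposition 1, applied at the level $n^{-\alpha/(\alpha+1)}$, where $\bar{\mathcal N}\lesssim n^{1/(\alpha+1)}$.

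For optimality, apply Proposition 3 with $\nu_j=j^{-\alpha}/\sum_{i\ge1}i^{-\alpha}$. The case $q=1$ gives a lower bound of order $s^{-\alpha/2}+m^{-1+1/(2\alpha)}$, which covers the first two lines. The case $q=2$ gives a lower bound of order $s^{-\alpha}+m^{-1}$, which covers the third. ∎
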